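\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\bf An elementary proof of the rate conditions for causal inference with convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Augmented inverse probability weighting gives uniformly valid inference on average causal effects when its nuisance models are fitted accurately enough. Ghasempour, Moosavi and de Luna showed that convolutional neural networks (CNN) meet the required rate conditions, without sample splitting or bounds on the weights. Their proof draws on local Rademacher complexities, chaining and pseudo-dimension theory. We give a short proof that needs none of these. One inequality, obtained by a single symmetrization and a sum over finitely many networks, controls the population error, the in-sample error and the remainder due to reusing the sample. The finite set of networks and the approximation bound are derived directly. Beyond basic analysis and algebra, we quote only Hoeffding's inequality and the Sobolev extension theorem. The architecture, the loss functions and the smoothness condition are those of the original theorem, and the rate obtained is slightly faster.
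\end{abstract}

\section{Introduction}

Augmented Inverse Probability Weighting \citep[AIPW,][]{robins1994} estimates an average causal effect from fits of the outcome regressions and of the propensity score. If these are fitted on the same sample, uniformly valid inference rests on three rate conditions \citep{farrell2015}. Two concern the in-sample errors of the fits, and the third concerns a remainder caused by using the data twice. The main result of \citet[Theorem 3]{ghasempour2023} is that Convolutional Neural Networks (CNN) with parallel channels satisfy all three.

Their proof combines several substantial results. The estimation error is taken from \citet[Theorem 2]{farrell2021}. That theorem is proved by localization, using chaining, the pseudo-dimension bound of \citet{bartlett2019}, and the results of \citet{bartlett2005}, which rest on Talagrand's concentration inequality. The remainder needs a further localization argument \citep[Lemma 10]{farrell2021}. The approximation error comes from \citet{zhou2020} and from \citet{klusowski2018}, who use stratified sampling and Dudley's entropy integral. We know of no other proof of the theorem. For a single channel, \citet{yang2024} have since obtained sharper approximation and least squares rates, by means of spherical harmonics and finer results on shallow networks.

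In this paper we prove the theorem without these results. The statistical part reduces to one inequality. With high probability, and simultaneously for all bounded networks $f$, a function $\phi_f$ of the data that is Lipschitz in $f$ and vanishes at the target satisfies
\begin{equation}\label{eq:idea}
|(\E_n-\E)\phi_f|\le \lambda\,(\text{in-sample error}+\text{population error})+C\,\frac{\text{complexity}}{n},
\end{equation}
where the errors are mean squared errors and $\lambda>0$ is any fixed number. The sum of the two errors makes \eqref{eq:idea} easy to prove: after symmetrization, it exactly cancels the bound on the variance term in the exponential moment. It also makes \eqref{eq:idea} easy to use. One choice of $\phi_f$ bounds both errors of the fitted network at once, and another bounds the remainder. No neighborhood of the target has to be found.

The individual devices have precedents. Subtracting a quadratic term in place of localizing is the offset method of \citet{liang2015}, with a forerunner in \citet{lee1996}. \citet{kanade2024} give general exponential tail bounds for this method, and \citet{duan2023} apply it to the excess risk of deep networks. We count networks layer by layer as in \citet{bartlett1998}, but obtain a finite net directly, without passing through the pseudo-dimension. A crude form of the bound of \citet{warren1968} then suffices, and we prove it in a paragraph by the classical critical point method \citep[see][]{basu2006}. For approximation we use a Fourier representation as in \citet{barron1993} and \citet{klusowski2018}, round its parameters, and sample the rounding error. This variant of the idea of \citet{makovoz1996} is the lowest order case of a construction of \citet{siegel2024}. The factorization that turns the result into a CNN is due to \citet{zhou2020}. Our contribution is the short and complete route to the theorem that these elementary forms provide.

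Section 2 gives the setting and the statements, and Section 3 a brief discussion. All proofs are in the Appendix.

\section{Theory and method}

\subsection{Causal parameters and rate conditions}

We observe i.i.d.\ copies $z_i=(y_i,t_i,x_i)$, $i=1,\dots,n$, of $Z=(Y,T,X)$, with $n\ge2$. The treatment $T$ is binary, the covariates $X$ lie in $\Omega=[-1,1]^d$, and $Y=Y(T)$ for potential outcomes $Y(0),Y(1)$. Write $\E_n$ for the sample mean, and let
$$
\mu_t(x)=\E(Y(t)\mid X=x),\qquad p_t(x)=\mathbb{P}(T=t\mid X=x),\qquad p=p_1 .
$$
The AIPW estimator of $\E\,Y(t)$ is $\E_n[\hat\mu_t(X)+\ind\{T=t\}(Y-\hat\mu_t(X))/\hat p_t(X)]$. For a given $t\in\{0,1\}$, the rate conditions in \citet[Assumption 3]{ghasempour2023} are:
\begin{itemize}
\item[(a)] $\E_n(\hat p-p)^2=o_P(1)$ and $\E_n(\hat\mu_t-\mu_t)^2=o_P(1)$;
\item[(b)] $\{\E_n(\hat\mu_t-\mu_t)^2\}^{1/2}\{\E_n(\hat p-p)^2\}^{1/2}=o_P(n^{-1/2})$;
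\item[(c)] $\E_n[(\hat\mu_t(X)-\mu_t(X))(1-\ind\{T=t\}/p_t(X))]=o_P(n^{-1/2})$.
\end{itemize}
Together with identification and moment assumptions, they lead to uniformly valid confidence intervals for the average causal effect, overall and among the treated \citep{farrell2015}. Of the identification assumptions, only overlap enters below, and only for (c).

\begin{assumption}\label{ass:overlap}
We have $p_t(x)>0$ for every $x$ in the support of $X$.
\end{assumption}

The function $p_t$ will be continuous, so its minimum $\kappa$ over the compact support of $X$ is positive; see also Remark \ref{rem:overlap}.

\subsection{Convolutional neural networks}

Fix an integer $S$ with $2\le S\le d$. Put $d_l=d+Sl$, and let $\sigma(u)=\max(u,0)$ act entrywise. A \emph{channel} of depth $L$ computes
$$
h^0(x)=x,\qquad h^l(x)=\sigma(W^lh^{l-1}(x)-b^l)\in\R^{d_l},\qquad l=1,\dots,L.
$$
Here $W^l=(w^l_{i-j})_{i,j}$ is the $d_l\times d_{l-1}$ matrix of convolution with a filter $(w^l_0,\dots,w^l_S)$, where $w^l_k=0$ for other $k$. For $l<L$, the entries $S+1,\dots,d_l-S$ of the bias $b^l$ must be equal. The last bias is unrestricted. With $E$ channels, each having its own filters and biases, we obtain the classes
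$$
\mathcal{C}=\Big\{\sum_{e=1}^E c_e'h_e^L\Big\},\qquad \F=\{f\in\mathcal{C}:\norm{f}_\infty\le 2M\},
$$
where the filters, the biases and the vectors $c_e\in\R^{d_L}$ all vary, $M>0$ is fixed, and $\norm{\cdot}_\infty$ is the supremum norm on $\Omega$. A channel has at most $(S+1)L+(2S+1)(L-1)+2d_L$ free parameters, so a network has $O(EL)$. No bound is placed on their size.

\subsection{Main results}

Let $f^*$ denote a nuisance function and $\ell$ the loss used to fit it.

\begin{assumption}\label{ass:loss}
We have $\norm{f^*}_\infty\le M$. There are constants $C_\ell,c_1,c_2>0$ such that, for all measurable $f,g$ bounded by $2M$ and all $z$,
\begin{gather*}
|\ell(f,z)-\ell(g,z)|\le C_\ell|f(x)-g(x)|,\\
c_1\E(f-f^*)^2\le \E[\ell(f,Z)-\ell(f^*,Z)]\le c_2\E(f-f^*)^2 .
\end{gather*}
\end{assumption}

This is what we need from Assumptions 4 and 5 of \citet{ghasempour2023}. A fit on the units with $T=t$ corresponds to a loss with a factor $\ind\{T=t\}$. The estimator $\hat f$ is any measurable choice of a function in $\F$ that minimizes $\E_n\ell(f,Z)$ over $\F$ to within $1/n$, which includes exact minimizers. Define
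$$
R(f)=\E_n(f-f^*)^2+\E(f-f^*)^2,\qquad H=EL^2\log(nEL),
$$
where $\E$ integrates over a new observation with $f$ held fixed. The letter $C$ denotes constants, changing from line to line, that depend only on the fixed constants in the hypotheses and not on $n$, $E$, $L$ or $\gamma$. We begin with the precise form of \eqref{eq:idea}.

\begin{prop}\label{prop:offset}
Let $\norm{f^*}_\infty\le M$ and $K,\lambda,\gamma>0$. Let $\phi_f$, for $f\in\F\cup\{f^*\}$, be measurable functions of $z$ with $\phi_{f^*}=0$ and $|\phi_f(z)-\phi_g(z)|\le K|f(x)-g(x)|$. With probability at least $1-e^{-\gamma}$,
$$
|(\E_n-\E)\phi_f|\le \lambda R(f)+C\,\frac{H+\gamma}{n}\qquad\text{for all } f\in\F .
$$
\end{prop}

A first application bounds the estimation error.

\begin{theorem}\label{thm:est}
Let Assumption \ref{ass:loss} hold and $\gamma>0$. With probability at least $1-e^{-\gamma}$,
$$
R(\hat f)\le C\Big(\frac{H+\gamma}{n}+\inf_{f\in\F}\norm{f-f^*}_\infty^2\Big).
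$$
\end{theorem}

For the last term we need smoothness. Fix an integer $\beta>2+d/2$. Let $\mathcal{W}$ be the set of functions on $\Omega$ whose weak derivatives of orders $0,\dots,\beta$ are essentially bounded by one. We always take their continuous versions.

\begin{theorem}\label{thm:approx}
If $f^*\in\mathcal{W}$ and $L\ge d$, there is $f\in\mathcal{C}$ with
$$
\norm{f-f^*}_\infty\le C\sqrt{\log (EL)}\,(EL)^{-\frac12-\frac1d}.
$$
\end{theorem}

These two bounds and a second application of Proposition \ref{prop:offset} give Theorem 3 of \citet{ghasempour2023}, with an explicit rate. If $p$ and $\mu_t$ differ in smoothness, $\beta$ is the smaller index.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:overlap} hold. Suppose that $p$ and $\mu_t$ belong to $\mathcal{W}$ and that each satisfies Assumption \ref{ass:loss} with its own loss. Take $E\asymp n^{\frac{d}{2d+4}}$ and $L\asymp n^{\frac1{4d+8}}\log^2n$. Then $\E_n(\hat p-p)^2$, $\E_n(\hat\mu_t-\mu_t)^2$ and the left side of {\rm(c)} are all $O_P(\rho_n)$, where
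$$
\rho_n=n^{-\frac12-\frac1{2d+4}}\log^5n+n^{-\frac12-\frac1{4d}}=o(n^{-1/2}).
$$
In particular, {\rm(a)}, {\rm(b)} and {\rm(c)} hold. They hold uniformly over distributions that satisfy the hypotheses with the same constants and a common positive lower bound on $\kappa$.
\end{theorem}

\begin{remark}\label{rem:overlap}
Overlap is used only through the almost sure bound $p_t(X)\ge\kappa$, on which the original proof also relies through \citet{farrell2021}. When $\mu_t$ is fitted on the units with $T=t$, this bound already follows from Assumption \ref{ass:loss}, so it does not matter whether positivity is assumed everywhere or almost surely. Indeed, let $\kappa=c_1M/C_\ell$, $A=\{p_t<\kappa\}$ and $f=\mu_t+M\ind_A$. Then $c_1M^2\,\mathbb{P}(X\in A)\le C_\ell M\,\E[p_t\ind_A]$, which forces $\mathbb{P}(X\in A)=0$.
\end{remark}

\section{Discussion}

We have derived the three rate conditions from one deviation inequality and one approximation bound. Both are proved by a union bound over a finite set. Finer tools are unnecessary because the sizes of these sets enter only through their logarithms.

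The simplification costs nothing in the rate. The complexity term in \citet{ghasempour2023} is of order $EL^3\log^2 n/n$, whereas ours is $EL^2\log n/n$. The saving of a factor $L$ comes from counting each shared weight once, as \citet{yang2024} also do for one channel. The proof does not use a continuous distribution of $X$, and a bound on $Y$ matters only for checking Assumption \ref{ass:loss} for a particular loss. As in the original theorem, the dimension is fixed and the fit is an empirical risk minimizer. We do not track how constants depend on $d$, nor do we analyze a training algorithm.

\section{Appendix}

The class $\F$ is separable in the supremum norm, and every supremum over $\F$ below is of a quantity continuous in $f$. These suprema are therefore measurable.

\subsection{Proof of Proposition \ref{prop:offset}}

We first reduce $\F$ to a finite set.

\begin{lemma}\label{lem:signs}
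Let $P_1,\dots,P_k$ be real polynomials of degree at most $D$ on $\R^r$. The vector $(\ind\{P_j(\theta)>0\})_{j\le k}$ takes at most $(2kD+1)^r$ values.
\end{lemma}

\begin{proof}
Choose one point for each value. Take $\delta>0$ smaller than all positive values of the $P_j$ at these points. With $q=2kD$, put
$$
G(\theta)=\prod_{j=1}^k(P_j(\theta)-\delta)^2-\epsilon\sum_{i=1}^r\theta_i^{q+2},
$$
where $\epsilon>0$ is so small that $G>0$ at the chosen points. Each chosen point lies in its own open set, defined by the strict signs of the $P_j-\delta$, and these sets are disjoint. We have $G\le0$ on their boundaries and $G\to-\infty$ at infinity. So $G$ attains a maximum in each set, and it suffices to count the critical points of $G$.

The equation $\partial_iG=0$ expresses $\theta_i^{q+1}$ as a polynomial of smaller total degree. By repeated substitution, every polynomial agrees on the critical set with one of degree at most $q$ in each variable. These form a space of dimension $(q+1)^r$. Since polynomials interpolate arbitrary values on any finite set, there are at most $(q+1)^r$ critical points.
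\end{proof}

\begin{lemma}\label{lem:net}
For any $2n$ points of $\Omega$, there is a subset of $\F$ with at most $e^{CH}$ elements such that each $f\in\F$ is within $1/n$ of one of them at all these points.
\end{lemma}

\begin{proof}
Let $f_\theta$ be the network with free parameters $\theta\in\R^r$, where $r\le CEL$. We ask $L+1$ rounds of questions about $\theta$. In round $l\le L$ we ask, for each given point and each unit of layer $l$, whether the argument of $\sigma$ is positive. In the last round we ask, for each given point $x$ and each integer $|j|\le2Mn$, whether $f_\theta(x)-j/n$ is positive. Each round has at most $k\le Cn^2EL$ questions.

Once the answers of the earlier rounds are fixed, each earlier $\sigma$ acts in a known way, as the identity or as zero. The quantities in the current round are then fixed polynomials in $\theta$ of degree at most $L+1$. By Lemma \ref{lem:signs}, the number of complete lists of answers is at most
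$$
(2k(L+1)+1)^{r(L+1)}\le e^{CH}.
$$
Two members of $\F$ with the same answers in the last round differ by at most $1/n$ at each given point. Keep one member of $\F$ for each list that occurs in $\F$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:offset}]
Put $\Delta=\sup_{f\in\F}\{|(\E_n-\E)\phi_f|-\lambda R(f)\}$ and $\eta=\lambda/K^2$. Let $\tilde z_1,\dots,\tilde z_n$ be an independent copy of the sample, and set
$$
D_i(f)=\phi_f(z_i)-\phi_f(\tilde z_i),\qquad
Q(f)=\sum_{i=1}^n\big\{(f-f^*)^2(x_i)+(f-f^*)^2(\tilde x_i)\big\}.
$$
Then $\sum_iD_i(f)^2\le2K^2Q(f)$. Given the original sample, $\sum_iD_i(f)$ and $Q(f)$ have means $n(\E_n-\E)\phi_f$ and $nR(f)$. Exchanging $z_i$ with $\tilde z_i$ changes the sign of $D_i$ and leaves $Q$ unchanged. Jensen's inequality therefore gives, with independent uniform signs $\epsilon_i$,
\begin{equation}\label{eq:sym}
\E e^{\eta n\Delta}\le\E\sup_{f\in\F}\exp\Big(\eta\Big|\sum_i\epsilon_iD_i(f)\Big|-\eta\lambda Q(f)\Big).
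\end{equation}
Condition on both samples. For a fixed $f$, the inequality $\cosh u\le e^{u^2/2}$ bounds the average of this exponential over the signs by
$$
2\exp\big(\eta^2K^2Q(f)-\eta\lambda Q(f)\big)=2 .
$$
Replacing $f$ by its representative from Lemma \ref{lem:net}, for the points $x_i,\tilde x_i$, changes the exponent in \eqref{eq:sym} by at most $\eta(2K+12M\lambda)$. Summing over the representatives yields $\E e^{\eta n\Delta}\le e^{CH}$. By Markov's inequality, $\eta n\Delta\le CH+\gamma$ with probability at least $1-e^{-\gamma}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

\begin{proof}
Write $\ell_f=\ell(f,\cdot)-\ell(f^*,\cdot)$. Apply Proposition \ref{prop:offset} with
$$
\phi_f=\ell_f-\tfrac{c_1}{2}(f-f^*)^2,\qquad K=C_\ell+3Mc_1,\qquad\lambda=\tfrac{c_1}4,
$$
and let $\delta=C(H+\gamma)/n$ be the last term of its bound. We have the identity
$$
\E_n\ell_f=\big\{\E\ell_f-c_1\E(f-f^*)^2\big\}+\tfrac{c_1}2R(f)+(\E_n-\E)\phi_f .
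$$
By Assumption \ref{ass:loss}, the term in braces lies between $0$ and $c_2R(f)$. Hence, with probability at least $1-e^{-\gamma}$, all $f\in\F$ satisfy
$$
\tfrac{c_1}{4}R(f)-\delta\le\E_n\ell_f\le(c_1+c_2)R(f)+\delta .
$$
Since $\E_n\ell_{\hat f}\le\E_n\ell_f+1/n$, it follows that $\frac{c_1}4R(\hat f)\le(c_1+c_2)R(f)+2\delta+1/n$. Use $R(f)\le2\norm{f-f^*}_\infty^2$ and take the infimum over $f\in\F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

\begin{proof}
For $\theta=(a,s)$ in $\Theta=\{a\in\R^d:\norm{a}_1=1\}\times[-2,2]$, define the ramp $\psi_\theta(x)=\sigma(a'x-s)$ on $\Omega$. It is $1$-Lipschitz in $x$ for the maximum norm, and in $\theta$ for the $\ell_1$ norm.

\medskip\noindent\emph{Step 1: $f^*$ is an average of ramps.}
The Sobolev extension theorem \citep[Chapter VI, Theorem 5]{stein1970} gives a bounded extension operator from $H^\beta((-1,1)^d)$ to $H^\beta(\R^d)$, where $H^\beta$ is the Sobolev space based on $L^2$. Let $F$ be the suitably normalized Fourier transform of the extension of $f^*$. Since $2(\beta-2)>d$, the Cauchy--Schwarz inequality and Fourier inversion give
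$$
\int(1+\norm{\omega}_1)^2|F(\omega)|\,d\omega\le C,\qquad f^*(x)=\int F(\omega)e^{i\omega'x}\,d\omega\quad(x\in\Omega).
$$
Fix a smooth $\chi$ supported in $(-2,2)$ and equal to one on $[-1,1]$. For $\omega\ne0$, put $a_\omega=\omega/\norm{\omega}_1$ and $g_\omega(u)=\chi(u)\operatorname{Re}\{F(\omega)e^{i\norm{\omega}_1u}\}$. Integration by parts gives $g_\omega(u)=\int_{-2}^2g_\omega''(s)\sigma(u-s)\,ds$. As $|a_\omega'x|\le1$ on $\Omega$,
$$
f^*(x)=\iint g_\omega''(s)\,\sigma(a_\omega'x-s)\,ds\,d\omega,\qquad V:=\iint|g_\omega''(s)|\,ds\,d\omega\le C .
$$
If $V=0$ then $f^*=0\in\mathcal{C}$. Otherwise, draw $(\omega,s)$ with density $|g_\omega''(s)|/V$, and set $\theta=(a_\omega,s)$ and $\xi=V\operatorname{sign}g_\omega''(s)$. Then $f^*=\E[\xi\psi_\theta]$.

\medskip\noindent\emph{Step 2: round, and sample the rounding error.}
The set $\Theta$ is a finite union of $d$-dimensional polytopes. So, for each integer $m\ge1$, there is a measurable rounding $\theta\mapsto\bar\theta\in\Theta$ with at most $m$ values and $\norm{\theta-\bar\theta}_1\le Cm^{-1/d}$. With independent copies $(\xi_j,\theta_j)$ of $(\xi,\theta)$, let
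$$
f_m=\E[\xi\psi_{\bar\theta}]+\frac1m\sum_{j=1}^m\xi_j(\psi_{\theta_j}-\psi_{\bar\theta_j}).
$$
This is a linear combination of at most $2m$ ramps, and its mean is $f^*$. Each summand is bounded in absolute value by $B=Cm^{-1/d}$. By the inequality of \citet{hoeffding1963}, an average of $m$ independent variables in $[-B,B]$ deviates from its mean by more than $u$ with probability at most $2e^{-mu^2/(2B^2)}$. A union bound over the $(2m+1)^d$ points of $\Omega\cap m^{-1}\mathbb{Z}^d$ gives a realization with
\begin{equation}\label{eq:shallow}
|f_m(x)-f^*(x)|\le C\sqrt{\log(2m)}\;m^{-\frac12-\frac1d}
\end{equation}
at all these points. The difference $f_m-f^*$ is $4V$-Lipschitz, and $1/m\le m^{-1/2-1/d}$ because $d\ge2$. Thus \eqref{eq:shallow} holds on all of $\Omega$, with a larger $C$.

\medskip\noindent\emph{Step 3: a channel computes any $k$ ramps if $kd\le2L$.}
This is the construction of \citet{zhou2020}. Given $(a_j,s_j)$, $j=1,\dots,k$, consider the polynomial
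$$
A(\zeta)=\sum_{j=1}^k\sum_{i=1}^da_{j,i}\,\zeta^{jd-i}.
$$
Its degree is less than $2L$, so it is a product of $L$ real polynomials of degree at most $2\le S$. Use their coefficients as the filters, and let $v^l(x)=W^l\cdots W^1x$. Convolution multiplies polynomials, so entry $jd$ of $v^L(x)$ is the coefficient of $\zeta^{jd-1}$ in $A(\zeta)\sum_ix_i\zeta^{i-1}$. This coefficient is $a_j'x$.

Let $u^0=0$. For $1\le l<L$, let $u^l$ have equal entries, so large that $v^l+u^l\ge0$ on $\Omega$. Let $u^L$ have $-s_j$ in position $jd$, for each $j$, and zeros elsewhere. Take $b^l=W^lu^{l-1}-u^l$. For $l<L$ these biases have the required form, because each of the rows $S+1,\dots,d_l-S$ of $W^l$ contains the whole filter. By induction $h^l=\sigma(v^l+u^l)$ for $1\le l\le L$, with $\sigma$ acting as the identity for $l<L$. Hence entry $jd$ of $h^L(x)$ is $\sigma(a_j'x-s_j)$.

Finally, take $m=E\lfloor L/d\rfloor$ and give each channel at most $2\lfloor L/d\rfloor$ of the ramps of $f_m$. Then $f_m\in\mathcal{C}$. Since $EL/(2d)\le m\le EL/2$, the theorem follows from \eqref{eq:shallow}.
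\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $f^*$ be $p$ or $\mu_t$. For large $n$ we have $L\ge d$, and the network of Theorem \ref{thm:approx} is within $M$ of $f^*$, so it belongs to $\F$. Since $EL^2\asymp n^{\frac{d+1}{2d+4}}\log^4n$ and $EL\asymp n^{\frac{2d+1}{4d+8}}\log^2n$,
$$
\frac Hn\asymp n^{-\frac12-\frac1{2d+4}}\log^5n,\qquad
\inf_{f\in\F}\norm{f-f^*}_\infty^2\le C\,\frac{\log(EL)}{(EL)^{(d+2)/d}}\le Cn^{-\frac12-\frac1{4d}} .
$$
Theorem \ref{thm:est} with $\gamma=\log n$ gives $R(\hat f)\le C\rho_n$ for each of the two fits, with probability at least $1-1/n$. This proves (a) and (b).

For (c), take $f^*=\mu_t$ and
$$
\phi_f(Z)=(f(X)-\mu_t(X))\Big(1-\frac{\ind\{T=t\}}{p_t(X)}\Big).
$$
The second factor has conditional mean zero given $X$, so $\E\phi_f=0$ for every $f$. After being set to zero on a null set, it is bounded in absolute value by $1/\kappa$. Proposition \ref{prop:offset} with $K=1/\kappa$, $\lambda=1$ and $\gamma=\log n$ gives
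$$
|\E_n\phi_{\hat\mu_t}|\le R(\hat\mu_t)+C\,\frac{H+\log n}{n}\le C\rho_n .
$$
All three bounds hold together with probability at least $1-3/n$. The constants depend on the distribution only through those in the hypotheses and $\kappa$, which gives the uniformity.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron(1993)]{barron1993}
Barron, A.~R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. {\em IEEE Transactions on Information Theory\/} 39, 930--945.

\bibitem[Bartlett et~al.(2005)]{bartlett2005}
Bartlett, P.~L., O.~Bousquet, and S.~Mendelson (2005). Local Rademacher complexities. {\em The Annals of Statistics\/} 33, 1497--1537.

\bibitem[Bartlett et~al.(2019)]{bartlett2019}
Bartlett, P.~L., N.~Harvey, C.~Liaw, and A.~Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. {\em Journal of Machine Learning Research\/} 20, 2285--2301.

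\bibitem[Bartlett et~al.(1998)]{bartlett1998}
Bartlett, P.~L., V.~Maiorov, and R.~Meir (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. {\em Neural Computation\/} 10, 2159--2173.

\bibitem[Basu et~al.(2006)]{basu2006}
Basu, S., R.~Pollack, and M.-F. Roy (2006). {\em Algorithms in Real Algebraic Geometry\/} (2nd ed.). Springer.

\bibitem[Duan et~al.(2023)]{duan2023}
Duan, C., Y.~Jiao, L.~Kang, X.~Lu, and J.~Z. Yang (2023). Fast excess risk rates via offset Rademacher complexity. {\em Proceedings of Machine Learning Research\/} 202, 8697--8716.

\bibitem[Farrell(2015)]{farrell2015}
Farrell, M.~H. (2015). Robust inference on average treatment effects with possibly more covariates than observations. {\em Journal of Econometrics\/} 189, 1--23. Revised version (2018), arXiv:1309.4686v3.

\bibitem[Farrell et~al.(2021)]{farrell2021}
Farrell, M.~H., T.~Liang, and S.~Misra (2021). Deep neural networks for estimation and inference. {\em Econometrica\/} 89, 181--213.

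\bibitem[Ghasempour et~al.(2023)]{ghasempour2023}
Ghasempour, M., N.~Moosavi, and X.~de~Luna (2023). Convolutional neural networks for valid and efficient causal inference. arXiv:2301.11732.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association\/} 58, 13--30.

\bibitem[Kanade et~al.(2024)]{kanade2024}
Kanade, V., P.~Rebeschini, and T.~Va\v{s}kevi\v{c}ius (2024). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. {\em Journal of Machine Learning Research\/} 25. arXiv:2202.11461.

\bibitem[Klusowski and Barron(2018)]{klusowski2018}
Klusowski, J.~M. and A.~R. Barron (2018). Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. {\em IEEE Transactions on Information Theory\/} 64, 7649--7656.

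\bibitem[Lee et~al.(1996)]{lee1996}
Lee, W.~S., P.~L. Bartlett, and R.~C. Williamson (1996). Efficient agnostic learning of neural networks with bounded fan-in. {\em IEEE Transactions on Information Theory\/} 42, 2118--2132.

\bibitem[Liang et~al.(2015)]{liang2015}
Liang, T., A.~Rakhlin, and K.~Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. In {\em Conference on Learning Theory}. arXiv:1502.06134.

\bibitem[Makovoz(1996)]{makovoz1996}
Makovoz, Y. (1996). Random approximants and neural networks. {\em Journal of Approximation Theory\/} 85, 98--109.

\bibitem[Robins et~al.(1994)]{robins1994}
Robins, J.~M., A.~Rotnitzky, and L.~P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. {\em Journal of the American Statistical Association\/} 89, 846--866.

\bibitem[Siegel and Xu(2024)]{siegel2024}
Siegel, J.~W. and J.~Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. {\em Foundations of Computational Mathematics\/} 24. arXiv:2101.12365.

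\bibitem[Stein(1970)]{stein1970}
Stein, E.~M. (1970). {\em Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

\bibitem[Warren(1968)]{warren1968}
Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds. {\em Transactions of the American Mathematical Society\/} 133, 167--178.

\bibitem[Yang and Zhou(2024)]{yang2024}
Yang, Y. and D.-X. Zhou (2024). Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. {\em Constructive Approximation}. arXiv:2304.01561.

\bibitem[Zhou(2020)]{zhou2020}
Zhou, D.-X. (2020). Universality of deep convolutional neural networks. {\em Applied and Computational Harmonic Analysis\/} 48, 787--794.

\end{thebibliography}
\end{document}
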